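\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbe}{\mathbb E}
\newcommand{\bbp}{\mathbb P}
\newcommand{\bbq}{\mathbb Q}
\newcommand{\bbt}{\mathbb T}
\newcommand{\bbsd}{{\mathbb S^{d-1}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cX}{\mathcal X}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cU}{\mathcal U}
\newcommand{\veps}{\varepsilon}
\newcommand{\pa}{\partial}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[The sharp horizon of mean-field control on the sphere]{The sharp time horizon of mean-field control for swarming particles on the sphere}
\author{Claude}
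\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ aligning particles on $\mathbb S^{d-1}$, $d\ge3$, with diffusion coefficient $\sigma>0$, steered by a common open-loop drift and an interaction gain bounded by $K$. We show that the worst-case lifetime of the mean-field description is asymptotically $T_N=8\sigma K^{-2}\log N$. Up to time $cT_N$ with $c<1$, chaos propagates uniformly over all drifts, however large. At time $cT_N$ with $c>1$, any fixed number of particles can be steered arbitrarily close to any mixture of product densities, while the same control steers the mean-field solution close to any other prescribed density. The size of this control depends on $c$, the targets and the accuracy, but not on $N$. The same threshold governs the optimal tracking problem with bounded data. The particle and mean-field values agree asymptotically for $c<1$. For $c>1$, a large drift bound, small control penalties and suitable $N$-dependent targets, they differ by an amount proportional to the horizon.
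\end{abstract}

\maketitle

\section{Introduction}

Swarms of aligning agents are often modelled by interacting particles on the unit sphere \cite{Lo,Ol}. When the agents are too numerous to be observed or addressed one by one, the controller prescribes fields which are common to all of them and fixed in advance. Such open-loop controls are usually computed from the mean-field equation \cite{SBB}, and this is justified by letting the number $N$ of agents tend to infinity on a fixed time interval \cite{CWZ,FS,JK}. An actual swarm, however, has a fixed size, and it may have to be controlled for a long time.

This raises two questions. First, for how long can the mean-field equation be trusted if the control is not known beforehand, as in an optimization problem? Second, can a common open-loop control bring the swarm to prescribed correlated states, which the mean-field equation does not describe, and how fast? We show that one explicit time answers both questions.

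We work with the model of Jung and Kim \cite{JK}. At the macroscopic level, the density $f(t,\omega)$ solves
\begin{equation}\label{mf}
\pa_t f+\nabla\cdot\big((\Psi\omega+\kappa P(\omega)J[f])f\big)=\sigma\Delta f,\qquad f(0)=f_0,\qquad \omega\in\bbsd,
\end{equation}
where $\sigma>0$, the differential operators are those of the sphere, and
\[
P(\omega):=I-\omega\otimes\omega,\qquad J[\mu]:=\int_\bbsd\omega\,\mu(d\omega).
\]
The controls are a skew-symmetric matrix field $\Psi(t,\omega)$ and a scalar gain $\kappa(t,\omega)$. Densities refer to the normalized surface measure. We denote by $\cD$ the set of probability densities with the $L^1$ distance, and by $\|\cdot\|_1$ both the $L^1$ norm and the total variation norm. For a target $z(t,\omega)$ and weights $\alpha,\beta,\lambda_1,\lambda_2\ge0$, the cost is
\begin{equation}\label{cost}
\begin{aligned}
\cJ(\Psi,\kappa)&:=\frac\alpha2\int_0^T\|f(t)-z(t)\|_{L^2}^2\,dt+\frac\beta2\|f(T)-z(T)\|_{L^2}^2\\
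&\quad+\frac12\int_0^T\big(\lambda_1\|\Psi(t)\|_{L^2}^2+\lambda_2\|\kappa(t)\|_{L^2}^2\big)\,dt.
\end{aligned}
\end{equation}
We fix $q\in(d-1,\infty)$ and use the admissible class of \cite{JK}, with the size of the gain recorded separately:
\[
\cU_{M,K}:=\big\{(\Psi,\kappa):\ \|\Psi_{ij}\|_{L^\infty(0,T;W^{1,q})}\le M,\ \|\kappa\|_{L^\infty(0,T;W^{1,q})}\le M,\ |\kappa|\le K\big\}.
\]

At the microscopic level, the particles start independently with density $f_0$ and obey
\begin{equation}\label{ps}
dx_i=\big(\Psi(t,x_i)x_i+\kappa(t,x_i)P(x_i)J[\mu^N_t]\big)dt+\sqrt{2\sigma}\,P(x_i)\circ dW_i,
\end{equation}
where $\mu^N_t:=\frac1N\sum_{l}\delta_{x_l(t)}$ and the $W_i$ are independent Brownian motions in $\bbr^d$. Their joint density solves the Liouville equation
\begin{equation}\label{liou}
\pa_tf^N+\sum_{i=1}^N\nabla_{\omega_i}\cdot\Big(\Big(\Psi(t,\omega_i)\omega_i+\frac{\kappa(t,\omega_i)}N\sum_{l=1}^NP(\omega_i)\omega_l\Big)f^N\Big)=\sigma\sum_{i=1}^N\Delta_{\omega_i}f^N .
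\end{equation}
We write $f^{N;k}$ for its $k$-particle marginal. The microscopic cost $\cJ_N$ is \eqref{cost} with $f^{N;1}$ in place of $f$. For bounded measurable controls, both \eqref{ps} and the McKean--Vlasov process associated with \eqref{mf} are well posed in law by Girsanov's theorem, and these are the solutions we use.

For fixed $T$, Jung and Kim \cite{JK}, following the work of Chen, Wang and Zhidkova \cite{CWZ} on the circle, obtained $\|f^{N;1}-f\|_1=O(N^{-1/2})$ and the convergence of minimizers. For bounded interactions, entropy methods \cite{JW,Ja,La} give estimates whose constants grow with time. Their path-space versions are insensitive to the one-particle drift, and \cite{La} gives the optimal power of $N$ on a fixed interval. These results do not identify the time at which chaos is lost. Uniform-in-time estimates \cite{DT,LL} require stability or smallness assumptions, which a control can destroy. In the other direction, Han-Kwan and Nguyen \cite{HN} showed that unstable equilibria limit the mean-field approximation of Newtonian particles to logarithmic times. Kalise, Moschen and Pavliotis \cite[Section 5.2]{KMP} recently observed numerically that an open-loop optimal control loses a swarm after a time of order $\log N$. Controllability through the interaction has been proved for noiseless systems in which the interaction itself is designed or switched \cite{AL,GRR}. To our knowledge, neither a sharp control-uniform horizon nor the controllability of correlations in \eqref{liou} was known.

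Our approach is to regard the alignment force as a noisy channel, through which the agents learn the order parameter $J$. This viewpoint is familiar in distributed computing, see for instance \cite{FHK}. On the sphere, the best possible use of the channel can be found exactly. An agent at $x$ contributes $x\cdot e$ to the component of $J$ along a unit vector $e$, but it senses this component only with the weight $1-(x\cdot e)^2$. The inequality $s(1-s)\le\frac14$ therefore limits the growth rate of the relative entropy to $K^2/(8\sigma)$. Conversely, when $d\ge3$, a drift can store information in the fine position of each agent. In this way we make the swarm imitate a Kuramoto model with coupling $aK$ and diffusion coefficient $a^2\sigma$, for any $a>0$. The variance of its first mode grows at the rate $aK-2a^2\sigma$, whose maximum over $a$ is again $K^2/(8\sigma)$. This leads to the following result.

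\begin{theorem}\label{T1.1}
Let $\sigma,K>0$ and $f_0\in\cD$, and set
\[
\gamma:=\frac{K^2}{8\sigma},\qquad T_N:=\frac{\log N}{\gamma}.
\]
\begin{enumerate}
\item (Mean-field limit before $T_N$) Let $d\ge2$. There is a constant $C_d$, depending only on $d$, such that for all bounded measurable controls with $|\kappa|\le K$,
\[
\|f^{N;k}(t)-f(t)^{\otimes k}\|_1^2\le C_d\,\frac{k\,e^{\gamma t}}{N},\qquad 1\le k\le N,\quad t\ge0.
\]
\item (Controllability after $T_N$) Let $d\ge3$, $c>1$, $\veps>0$ and $k\in\mathbb N$. Let $g\in\cD$, and let $\pi$ be a Borel probability measure on $\cD$. There are $M$ and $N_0$ such that, for every $N\ge N_0$ and every $T\ge cT_N$, some control in $\cU_{M,K}$ achieves both
\[
\|f(T)-g\|_1\le\veps\qquad\text{and}\qquad\Big\|f^{N;k}(T)-\int_\cD h^{\otimes k}\,\pi(dh)\Big\|_1\le\veps .
\]
\item (Optimal values) Let $f_0$ be bounded and $T=cT_N$.
\begin{enumerate}
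\item Let $d\ge2$ and $0<c<1$. For all $M,R>0$ there is $C$, independent of $N$, such that for every target with $|z|\le R$,
\[
\sup_{\cU_{M,K}}|\cJ_N-\cJ|\le CN^{-(1-c)/2}.
\]
\item Let $d\ge3$, $c>1$ and $\alpha>0$. For every sufficiently large $M$ there are $a_*,\lambda_*>0$ and targets $z_N:[0,T]\to\cD$, bounded uniformly in $N$, such that for $\lambda_1,\lambda_2\le\lambda_*$ and all large $N$,
\[
\inf_{\cU_{M,K}}\cJ-\inf_{\cU_{M,K}}\cJ_N\ge a_*T .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
Let $d\ge3$. Taking $\pi=\delta_h$ in (2), where $h$ and $g$ have disjoint supports, we find a cutoff:
\[
\lim_{N\to\infty}\ \sup_{\Psi,\ |\kappa|\le K}\|f^{N;1}(cT_N)-f(cT_N)\|_1=\begin{cases}0,&c<1,\\2,&c>1.\end{cases}
\]
By de Finetti's theorem, the targets in (2) are weakly dense among all possible limits of $k$-particle marginals of exchangeable laws. If $\pi$ is not a Dirac mass and $k\ge2$, the target has a nonzero covariance, so it lies at a positive distance from all product densities. Hence, among all bounded controls with $|\kappa|\le K$, the minimal time needed to reach it with a small fixed accuracy is $(1+o(1))T_N$.
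\end{remark}

\begin{remark}
The gain bound $K$ may be arbitrarily small. On the other hand, the bound $M$ in (2) and (3b) is not explicit and depends on $c$. For a drift bound fixed in advance, the mean-field description may last longer than $T_N$. We make no claim about (2) or (3b) on the circle.
\end{remark}

The paper has two further sections. In Section \ref{sec:2}, we collect estimates on bounded time intervals and show which dynamics a drift can imitate. The three assertions of Theorem \ref{T1.1} are proved in Section \ref{sec:3}.

\section{Preliminaries}\label{sec:2}

Throughout this section, $\kappa\equiv K$. We describe the drift by the tangent field $u=\Psi\omega$. Every tangent field arises in this way, with $\Psi=u\otimes\omega-\omega\otimes u$. A drift on $[0,\ell]$ is called \emph{regular} if it is a concatenation of finitely many drifts, each smooth on a compact time interval.

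Let $\cP$ be the compact space of probability measures on $\bbsd$ with the weak topology. This topology is induced by the norm $\|\cdot\|_*$ of $H^{-r}(\bbsd)$, where $r:=d+2$. The set $\cP$ is bounded in $H^{2-r}$. We write $\la\mu,\varphi\ra=\int\varphi\,d\mu$, and $\mathbf e_1,\dots,\mathbf e_d$ is the standard basis of $\bbr^d$.

\subsection{Estimates on a bounded time interval}

For a regular drift $u$ on $[0,\ell]$, let $F^u_t(\mu)$ be the solution of \eqref{mf} with initial datum $\mu\in\cP$, and set $F^u:=F^u_\ell$. By parabolic regularity, $F^u(\mu)$ is a smooth positive density, bounded in $C^1$ uniformly in $\mu$. With $f_t=F^u_t(\mu)$, let $L^u_\mu$ be the map $\bar\xi_0\mapsto\bar\xi_\ell$ defined by the linearized equation
\begin{equation}\label{lin}
\pa_t\bar\xi+\nabla\cdot\big((u+KPJ[f_t])\bar\xi+KPJ[\bar\xi]f_t\big)=\sigma\Delta\bar\xi .
\end{equation}

For a bounded measurable signal $j:[0,\ell]\to\bbr^d$, let $\Pi^j_t$ be the transition kernel from time $0$ to time $t$ of
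\[
dx=\big(u(t,x)+KP(x)j_t\big)dt+\sqrt{2\sigma}\,P(x)\circ dW .
\]
Thus $F^u_t(\mu)=\mu\Pi^j_t$ with $j_s=J[F^u_s(\mu)]$. The dependence on the signal can be estimated uniformly in $u$. Indeed, let $Z^j_t$ be the Girsanov density of this process with respect to the one with $j=0$. Then
\[
\pa_aZ_t^{j+ah}=Z_t^{j+ah}S_t,\qquad \pa_a^2Z_t^{j+ah}=Z_t^{j+ah}\big(S_t^2-\la S\ra_t\big),
\]
where $S_t=\frac K{\sqrt{2\sigma}}\int_0^tP(x_s)h_s\cdot dW^a_s$ and $W^a$ is a Brownian motion under the tilted measure. Since $\la S\ra_t\le\frac{K^2}{2\sigma}\|h\|^2_{L^2(0,t)}$, we obtain, in the operator norm on measures,
\begin{equation}\label{gir}
\begin{aligned}
\|\Pi^{j+h}_t-\Pi^j_t\|+\|D\Pi^j_t[h]\|&\le C\|h\|_{L^2(0,t)},\\
\|\Pi^{j+h}_t-\Pi^j_t-D\Pi^j_t[h]\|&\le C\|h\|^2_{L^2(0,t)}.
\end{aligned}
\end{equation}
Here $D\Pi^j_t[h]$ is the derivative in the direction $h$, and $C$ depends only on $K$ and $\sigma$.

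\begin{lemma}\label{L2.1}
Let $u$ be a regular drift on $[0,\ell]$. There is a constant $C$, depending on $u$, such that for all $\mu,\nu\in\cP$ and every initial configuration of \eqref{ps},
\begin{align}
\sup_{t\le\ell}\|F^u_t(\nu)-F^u_t(\mu)\|_*&\le C\|\nu-\mu\|_*,\label{lip}\\
\|F^u(\nu)-F^u(\mu)-L^u_\mu(\nu-\mu)\|_*&\le C\|\nu-\mu\|_*^2,\label{quad}\\
\bbe\sup_{t\le\ell}\|\mu^N_t-F^u_t(\mu^N_0)\|_*^2&\le C/N.\label{lln}
\end{align}
Moreover, with a constant $C'$ depending only on $K$, $\sigma$ and $\ell$,
\begin{equation}\label{quadTV}
\|F^u(\nu)-F^u(\mu)-L^u_\mu(\nu-\mu)\|_1\le C'\|\nu-\mu\|_1^2 .
\end{equation}
\end{lemma}

\begin{proof}
The difference $\xi_t=F^u_t(\nu)-F^u_t(\mu)$ solves \eqref{lin} with the additional flux $KPJ[\xi]\xi$. Multiplication by a smooth function is bounded on $H^{-r}$, and $|J[\xi]|\le C\|\xi\|_*$. Hence the additional flux has $H^{-r}$ norm at most $C\|\xi\|_*^2$, and the total flux has norm at most $C\|\xi\|_*$. A solution of $\pa_tw+\nabla\cdot V=\sigma\Delta w$ satisfies the energy estimate $\frac d{dt}\|w\|_*^2\le C(\|w\|_*^2+\|V\|_*^2)$. We apply it to $\xi$, and to $\xi-\bar\xi$ with $\bar\xi_0=\xi_0$. This gives \eqref{lip} and \eqref{quad}.

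By It\^o's formula, $\mu^N_t$ solves \eqref{mf} up to the $H^{-r}$-valued martingale
\begin{equation}\label{mart}
\la\mathcal M_t,\varphi\ra=\frac{\sqrt{2\sigma}}N\sum_{i=1}^N\int_0^t\nabla\varphi(x_i)\cdot dW_i ,
\end{equation}
whose quadratic variation grows at a rate at most $C/N$. The same energy estimate and the Burkholder--Davis--Gundy inequality give \eqref{lln}.

Finally, put $j_s=J[F^u_s(\mu)]$ and $h_s=J[\xi_s]$. Then
\[
\xi_t=\xi_0\Pi^{j+h}_t+\mu(\Pi^{j+h}_t-\Pi^j_t),\qquad\bar\xi_t=\xi_0\Pi^j_t+\mu D\Pi^j_t\big[J[\bar\xi]\big].
\]
Since $|h_s|\le\|\xi_s\|_1$, \eqref{gir} and Gr\"onwall's inequality yield $\|\xi_t\|_1\le C'\|\xi_0\|_1$. Subtracting the two identities and using \eqref{gir} again, we find
\[
\|\xi_t-\bar\xi_t\|_1\le C'\|\xi_0\|_1^2+C'\Big(\int_0^t\|\xi_s-\bar\xi_s\|_1^2\,ds\Big)^{1/2}.
\]
This implies \eqref{quadTV}.
\end{proof}

In particular, $F^u:\cP\to\cD$ is continuous.

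\subsection{Auxiliary systems}

In this subsection, $d\ge3$. We first show that a drift can perform any random jump almost instantaneously. The argument is a variant of the approximation of maps and plans by diffeomorphisms in \cite{BG}.

\begin{lemma}\label{L2.2}
Let $\Gamma:\bbsd\to\cD$ be continuous and $\veps>0$. For every sufficiently small $\tau>0$ there is a regular drift on $[0,\tau]$ such that $\|\delta_x\Pi^j_\tau-\Gamma(x)\|_1\le\veps$ for all $x\in\bbsd$ and all signals with $|j|\le1$.
\end{lemma}

\begin{proof}
By \eqref{gir}, the signal changes the kernel by at most $C\sqrt\tau$, whatever the drift. So we may take $j=0$. Let $\mathsf k_s$ be the kernel of $e^{s\sigma\Delta}$ and $s=\tau/2$. Since $\Gamma$ is uniformly continuous and has compact range, for all small $\tau$ the density
\begin{equation}\label{double}
\iint\mathsf k_s(x,y)\,\mathsf k_s(y',\cdot)\,\Gamma(y)(y')\,dy\,dy'
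\end{equation}
is within $\veps/4$ of $\Gamma(x)$ for every $x$. Fix such a $\tau$.

Up to a null set, divide $\bbsd$ into finitely many open cells $Q_a$ of diameter at most $\rho$. Divide each $Q_a$, again up to a null set, into disjoint open sets $Q_{ab}$ of measure $\int_{Q_a}\int_{Q_b}\Gamma(y)(y')\,dy'dy$. By Vitali's covering theorem, there are finitely many disjoint closed balls, each contained in some $Q_{ab}$, which cover all but a set of measure $\rho$.

There is a regular field on $[0,1]$ whose time-one flow $\Theta$ maps every ball contained in $Q_{ab}$ into $Q_b$. To see this, choose distinct destinations for the centres in the appropriate cells, different from all the centres. Move the centres there one at a time, along arcs which avoid the other points. This is possible because $d-1\ge2$. Then precede this motion by a sufficiently strong contraction of each ball towards its centre.

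The measures $\Gamma(y)(y')\,dy\,dy'$ and $dy\,\delta_{\Theta(y)}(dy')$ give the sets $Q_a\times Q_b$ the same masses, up to a total error $2\rho$. As $\mathsf k_s$ is Lipschitz, for small $\rho$ the density $\int\mathsf k_s(x,y)\mathsf k_s(\Theta(y),\cdot)\,dy$ is within $\veps/4$ of \eqref{double}. Now run the field at speed $1/\tau'$ during $[s,s+\tau']$, and use the zero drift on the rest of $[0,\tau]$. As $\tau'\to0$, the motion during $[s,s+\tau']$ converges to $\Theta$ in probability, uniformly in the starting point. Hence $\delta_x\Pi^0_\tau$ converges to the last density in $L^1$, uniformly in $x$.
\end{proof}

Next, we introduce the systems which the swarm will imitate. Let $\cX$ be a finite disjoint union of copies of $\bbt=\bbr/2\pi\mathbb Z$. Let $p:\cX\to\bbsd$ and $v:\cX\to\bbr^d$ be smooth maps with $v\cdot p=0$. Consider the McKean--Vlasov process on $\cX$ given by
\begin{equation}\label{aux}
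d\theta_t=v(\theta_t)\cdot\big(K\,\bbe[p(\theta_t)]\,dt+\sqrt{2\sigma}\,dW_t\big).
\end{equation}
Its coefficients are smooth, so it is well posed \cite{Sz}, and its law is the only probability solution of the associated Fokker--Planck equation with the given initial law. Let $\mathsf I$ be a weakly continuous map from $\bbsd$ to the probability measures on $\cX$, and let $\mathsf O:\cX\to\cD$ be continuous. Define
\[
\Phi(\mu):=\bbe[\mathsf O(\theta_\ell)],\qquad\text{where $\theta_0$ has the law }\int\mathsf I(x)\,\mu(dx).
\]
We call the continuous map $\Phi:\cP\to\cD$ an \emph{auxiliary map of duration $\ell$}. The point of the next proposition is that it can be imitated with no loss of time.

\begin{proposition}\label{P2.1}
For every auxiliary map $\Phi$ of duration $\ell$ and every $\veps>0$, there is a regular drift $u$ on $[0,\ell]$ with $\sup_{\mu\in\cP}\|F^u(\mu)-\Phi(\mu)\|_1\le\veps$.
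\end{proposition}

\begin{proof}
Let $n$ be large and $s=\ell/n$.

\medskip
\noindent$\bullet$ (Step A: encoding): Take a uniform grid on $\cX$ with mesh between $s^{0.6}$ and $2s^{0.6}$. To each grid point $\theta$ we assign $y_\theta\in\bbsd$ so that
\[
|y_\theta-p(\theta)|\le s^{0.1},\qquad|y_\theta-y_{\theta'}|\ge5s^{0.45}\quad(\theta\ne\theta').
\]
The points can be chosen one after another. Indeed, those already chosen exclude a set of measure at most $Cs^{-0.6}s^{0.45(d-1)}$, and this is $o(s^{0.1(d-1)})$ because $d\ge3$.

For each grid point $\theta$, let $\mathsf b_\theta\in\cD$ be supported within distance $s^2$ of $y_\theta$. Extend $\theta\mapsto\mathsf b_\theta$ to $\cX$ by linear interpolation between neighbouring grid points. Set $\Gamma_{\rm in}(x)=\int\mathsf b_\theta\,\mathsf I(x)(d\theta)$, and
\[
\Gamma(x)=\mathsf b_{\theta+v(\theta)\cdot(x-y_\theta)},\qquad\Gamma_{\rm out}(x)=\mathsf O(\theta)\qquad\text{if }|x-y_\theta|\le2s^{0.45}.
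\]
These closed balls are disjoint and $\cD$ is convex, so $\Gamma$ and $\Gamma_{\rm out}$ extend continuously to $\bbsd$. By Lemma \ref{L2.2}, each of the three kernels can be realized with accuracy $s^2$ in a common time $\tau\le s^3$.

The drift $u$ first realizes $\Gamma_{\rm in}$. It then repeats the following cycle $n$ times: a free phase with $u=0$, followed by a realization of $\Gamma$. Finally, it realizes $\Gamma_{\rm out}$. Each free phase has length $(\ell-(n+2)\tau)/n=s+O(s^3)$, so the total duration is $\ell$.

\medskip
\noindent$\bullet$ (Step B: one cycle): Let $x_t$ be the McKean--Vlasov process with law $F^u_t(\mu)$. It is a Markov process driven by the deterministic signal $j_t=\bbe x_t$, so Lemma \ref{L2.2} applies to it. For $0\le i\le n$, let $t_i$ be the time at which the input and $i$ cycles are completed. Let $\vartheta_i$ be the grid point whose code $y_{\vartheta_i}$ is nearest to $x_{t_i}$, and let $\varrho_i$ be its law. Except on an event of probability at most $s^2$, we have $|x_{t_i}-y_{\vartheta_i}|\le s^2$.

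During the following free phase,
\[
dx=\big(KP(x)j_t-\sigma(d-1)x\big)dt+\sqrt{2\sigma}\,P(x)\,dW .
\]
The increment $X$ over this phase satisfies $\bbe|X|^3\le Cs^{3/2}$ and $\bbp(|X|>s^{0.45})=O(s^2)$. Also $j_t=\la\varrho_i,p\ra+O(s^{0.1})$. Write $v=v(\vartheta_i)$ and recall that $v\cdot p(\vartheta_i)=0$. Outside the exceptional event, we get
\begin{align*}
\bbe[v\cdot X\mid x_{t_i}]&=sKv\cdot\la\varrho_i,p\ra+O(s^{1.1}),\\
\bbe[(v\cdot X)^2\mid x_{t_i}]&=2\sigma s|v|^2+O(s^{1.1}).
\end{align*}
For $\varphi\in C^3(\cX)$, linear interpolation on the grid causes an error $O(s^{1.2})$. Thus the definition of $\Gamma$ gives $\bbe\varphi(\vartheta_{i+1})=\bbe\varphi(\vartheta_i+v\cdot X)+O(s^{1.2})$. By Taylor's formula,
\begin{equation}\label{step}
\la\varrho_{i+1}-\varrho_i,\varphi\ra=s\big\la\varrho_i,\,Kv\cdot\la\varrho_i,p\ra\varphi'+\sigma|v|^2\varphi''\big\ra+O\big(s^{1.1}\|\varphi\|_{C^3}\big),
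\end{equation}
uniformly in $i$ and $\mu$.

\medskip
\noindent$\bullet$ (Step C: convergence): Let $n\to\infty$, with initial data $\mu_n\to\mu$ in $\cP$. Then $\varrho_0\to\int\mathsf I\,d\mu$. By \eqref{step}, the piecewise linear curves through the points $(is,\varrho_i)$ are equicontinuous in the dual of $C^3(\cX)$, and every limit solves the Fokker--Planck equation of \eqref{aux}. Hence $\varrho_n$ converges weakly to the law of $\theta_\ell$, and
\[
F^u(\mu_n)=\int\mathsf O\,d\varrho_n+O(s^2)\longrightarrow\Phi(\mu)\quad\text{in }L^1 .
\]
Since $\cP$ is compact and $\Phi$ is continuous, the convergence is uniform.
\end{proof}

If the duration is not prescribed, an open-loop drift can react to the state of the swarm in an arbitrary way. The next proposition may be compared with the interpolation of finitely many pairs of measures in \cite{GRR}.

\begin{proposition}\label{P2.2}
For every continuous $G:\cP\to\cD$ and every $\veps>0$, there are $\ell>0$ and a regular drift $u$ on $[0,\ell]$ with $\sup_{\mu\in\cP}\|F^u(\mu)-G(\mu)\|_1\le\veps$.
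\end{proposition}

\begin{proof}
Continuous maps on $\cP$ are uniformly continuous, so the uniform closure of the maps $F^u$ is stable under composition. By Proposition \ref{P2.1}, it suffices to approximate $G$ by a composition of auxiliary maps.

We encode the elements of a finite set of labels by densities with disjoint compact supports. We decode them with a continuous partition of unity, whose members equal one on the respective supports. Thus one auxiliary map can pass a label exactly to the next. Maps with $v=0$ allow us to draw a label with probabilities depending continuously on the position, and to replace each label by any prescribed density.

We first describe a poll. Let $a$ be a random label in a finite set $A$, let $\varsigma_a\in\{-1,1\}$ be a function of the label, and put $\bar\varsigma=\bbe\varsigma_a$. Take $\cX=A\times\bbt$, start from $(a,0)$, and on the circle $\{a\}\times\bbt$ set
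\[
p=\frac{\mathbf e_2+\varsigma_a\mathbf e_1}{\sqrt2},\qquad v=\frac{\sqrt2}{K\ell'}(\mathbf e_1-\varsigma_a\mathbf e_2).
\]
Then $v\cdot p=0$ and $Kv\cdot\bbe p=(\bar\varsigma-\varsigma_a)/\ell'$. Hence, modulo $2\pi$, the variable $\theta_{\ell'}+\varsigma_a$ is Gaussian with mean $\bar\varsigma\in[-1,1]$ and variance $1/(\gamma\ell')$. Round it randomly to a neighbouring point of a fine grid, with the weights of linear interpolation, and append the result to the label. This is a continuous output. If $\ell'$ is large and the grid is fine, the appended number, read in $(-\pi,\pi]$, is close to $\bar\varsigma$ with probability close to one, uniformly in the law of $a$.

Now take a continuous partition of unity $\chi_1,\dots,\chi_n$ with small supports and points $y_b\in\operatorname{supp}\chi_b$, and put $\mu_b=\la\mu,\chi_b\ra$. Then $\tilde G(\mu_1,\dots,\mu_n):=G(\sum_b\mu_b\delta_{y_b})$ is uniformly close to $G(\mu)$. Extend $\tilde G$ to $\bbr^n$ by projecting onto the simplex. Draw a first label, equal to $b$ with probability $\chi_b(x)$. Then conduct $n$ polls, where in the $b$-th poll $\varsigma=1$ exactly when the first label is $b$. In this poll $\bar\varsigma=2\mu_b-1$. The final label therefore contains an estimate $\hat\mu$ of $(\mu_1,\dots,\mu_n)$, which is arbitrarily accurate in probability, uniformly in $\mu$. Replace this label by the density $\tilde G(\hat\mu)$. The resulting map $\mu\mapsto\bbe\tilde G(\hat\mu)$ is uniformly close to $G$.
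\end{proof}

\section{The sharp horizon for the Liouville equation and the optimal values}\label{sec:3}

Each of the following subsections treats one assertion of Theorem \ref{T1.1}.

\subsection{Proof of Theorem \ref{T1.1}(1)}

In this subsection, all constants depend only on $d$. The value of $\gamma$ comes from the following exponential moment.

\begin{lemma}\label{L3.1}
Let $x_1,\dots,x_N$ be independent with law $\mu\in\cP$, and set
\[
D=\frac1N\sum_ix_i-J[\mu],\qquad\Sigma_N=\frac1N\sum_ix_i\otimes x_i,\qquad Y=2N\,D\cdot(I-\Sigma_N)D .
\]
Let $\Sigma=\bbe\Sigma_N$. For $N^{-1/2}\le\eta\le1$, the event $E=\{|D|\le\eta,\ \|\Sigma_N-\Sigma\|\le\eta\}$ satisfies
\[
\bbp(E^c)\le Ce^{-c_0N\eta^2},\qquad\bbe\exp\big(e^{-27\eta}\,Y\mathbf 1_E\big)\le C\eta^{-d/2},
\]
where $c_0>0$.
\end{lemma}

\begin{proof}
The first bound is Hoeffding's inequality, applied to each entry. For the second, put
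\[
b=e^{-27\eta},\qquad B=(1+\eta)I-\Sigma,\qquad a=2\sqrt{bN}\,B^{1/2}D .
\]
The matrices $B$ and $\Sigma$ commute, $0\le B\le2I$, and
\begin{equation}\label{quarter}
B\Sigma\le\tfrac14(1+\eta)^2I\le\tfrac14e^{2\eta}I .
\end{equation}
On $E$ we have $bY\le|a|^2/2$ and $|a|+1\le R:=4\sqrt N\eta$. Let $\mathsf g$ be an independent standard Gaussian vector in $\bbr^d$. On $E$,
\[
\bbe_{\mathsf g}\big[e^{\mathsf g\cdot a}\mathbf 1_{|\mathsf g|\le R}\big]=e^{|a|^2/2}\,\bbp_{\mathsf g}(|\mathsf g+a|\le R)\ge e^{bY}\,\bbp(|\mathsf g|\le1).
\]
For fixed $|\mathsf g|\le R$, we have $\mathsf g\cdot a=\sum_iw\cdot(x_i-J[\mu])$ with $w=2\sqrt{b/N}B^{1/2}\mathsf g$ and $|w|\le12\eta$. We use $e^y\le1+y+\frac12y^2e^{|y|}$, the bound $\operatorname{Cov}(x_i)\le\Sigma$, and \eqref{quarter} to find
\[
\bbe_xe^{\mathsf g\cdot a}\le\exp\Big(\frac N2e^{24\eta}\,w\cdot\Sigma w\Big)=\exp\big(2be^{24\eta}\,\mathsf g\cdot B\Sigma\mathsf g\big)\le\exp\Big(\frac12e^{-\eta}|\mathsf g|^2\Big).
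\]
The Gaussian expectation of the right-hand side is $(1-e^{-\eta})^{-d/2}\le(2/\eta)^{d/2}$.
\end{proof}

\noindent\textit{Proof of Theorem \ref{T1.1}(1):} It suffices to prove the estimate at a time $T\le T_N$, since it is trivial afterwards. Under a probability $\bbq$, let $x_1,\dots,x_N$ be independent McKean--Vlasov processes with law $f(t)$. Define $D_t$ and $Y_t$ as in Lemma \ref{L3.1}, with $\mu=f(t)$. Put $b_i=\kappa(t,x_i)P(x_i)D_t$ and
\[
A_t=\frac1{4\sigma}\sum_i\int_0^t|b_i|^2ds,\qquad Z_t=\exp\Big(\frac1{\sqrt{2\sigma}}\sum_i\int_0^tb_i\cdot dW_i-A_t\Big).
\]
Under $\bbp=Z_T\bbq$, the $x_i$ solve \eqref{ps}. Since $\sum_i|P(x_i)D|^2=N\,D\cdot(I-\Sigma_N)D$,
\begin{equation}\label{Adot}
A_t'\le\gamma Y_t,\qquad 0\le Y_t\le8N .
\end{equation}

\medskip
\noindent$\bullet$ (Step A: stopping the interaction): Set
\[
\rho(t)=e^{-\gamma(T-t)/4},\qquad\eta(t)=\max\{\rho(t),e^{-\gamma t/4}\}\in[N^{-1/4},1].
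\]
Let $E_t$ be the event of Lemma \ref{L3.1} at time $t$, with $\eta=\eta(t)$. Let $\tau$ be the first time at which $A_t\ge\frac{c_0}4N\rho(t)^2$, with $\tau=T$ if there is no such time in $[0,T]$. Put $\tilde\bbp=Z_\tau\bbq$. The process $Z^2e^{-2A}$ is a $\bbq$-martingale and $\rho$ is increasing, so $\bbe_\bbq Z_{t\wedge\tau}^2\le e^{c_0N\rho(t)^2/2}$. By the Cauchy--Schwarz inequality and Lemma \ref{L3.1},
\begin{equation}\label{bad}
\tilde\bbp(E_t^c)\le Ce^{-c_0N\eta(t)^2/4}\le Ce^{-c_0\sqrt N/4}.
\end{equation}

\medskip
\noindent$\bullet$ (Step B: growth of the entropy): The relative entropy of $\tilde\bbp$ with respect to $\bbq$ up to time $t$ is $H(t)=\tilde\bbe A_{t\wedge\tau}$. We apply the entropy inequality $\tilde\bbe X\le H(t)+\log\bbe_\bbq e^X$ to $X=e^{-27\eta(t)}Y_t\mathbf 1_{E_t}$. Together with Lemma \ref{L3.1}, \eqref{Adot}, \eqref{bad} and $\log(1/\eta(t))\le\gamma t/4$, this gives
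\[
H'(t)\le\gamma\tilde\bbe[Y_t\mathbf 1_{E_t}]+8\gamma N\,\tilde\bbp(E_t^c)\le\gamma\big(1+C\eta(t)\big)H(t)+C\gamma(1+\gamma t).
\]
Since $H(0)=0$ and $\gamma\int_0^T\eta\,dt\le8$, Gr\"onwall's inequality yields
\begin{equation}\label{H}
H(t)\le Ce^{\gamma t},\qquad t\le T .
\end{equation}

\medskip
\noindent$\bullet$ (Step C: removing the stopping time): Let $t_l=\min\{l/\gamma,T\}$. On $\{t_l\le\tau<t_{l+1}\}$ we have $A_{t_{l+1}\wedge\tau}\ge\frac{c_0}4N\rho(t_l)^2$. By Markov's inequality and \eqref{H},
\[
\tilde\bbp(\tau<T)\le\frac CN\sum_{0\le l\le\gamma T}e^{l}e^{(\gamma T-l)/2}\le\frac{Ce^{\gamma T}}N .
\]
The measures $\bbp$ and $\tilde\bbp$ agree on $\{\tau=T\}$, so $\|\bbp-\tilde\bbp\|_1\le Ce^{\gamma T}/N$.

The particles are exchangeable under $\tilde\bbp$ and independent under $\bbq$. By superadditivity, the relative entropy of the $k$-particle marginal of $\tilde\bbp$ at time $T$ with respect to $f(T)^{\otimes k}$ is at most $H(T)/\lfloor N/k\rfloor\le2kH(T)/N$. Pinsker's inequality now gives
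\[
\|f^{N;k}(T)-f(T)^{\otimes k}\|_1\le\frac{Ce^{\gamma T}}N+C\Big(\frac{ke^{\gamma T}}N\Big)^{1/2}.
\]
As $e^{\gamma T}\le N$, this proves the assertion. \qed

\subsection{Proof of Theorem \ref{T1.1}(2)}

We amplify the sampling noise at almost the maximal rate, until it becomes a macroscopic and nearly Gaussian variable. Proposition \ref{P2.2} then converts this variable into a sample from $\pi$. From now on,
\[
\zeta(\omega):=\omega\cdot\mathbf e_1,\qquad m(\mu):=\la\mu,\zeta\ra .
\]

\begin{lemma}\label{L3.2}
Let $d\ge3$ and $c>1$. There are a regular drift $u$ on an interval $[0,\ell]$, a smooth positive density $f_*$ with $F^u(f_*)=f_*$, a smooth nonconstant function $\varphi$, and $\Lambda>1$ such that
\begin{equation}\label{rate}
\frac{\ell}{2\log\Lambda}<\frac c\gamma ,
\end{equation}
and such that $L=L^u_{f_*}$ satisfies, for all $\xi\in H^{-r}$ of zero mass and all $n\ge0$,
\begin{equation}\label{floq}
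\|L^n\xi\|_*\le C\Lambda^n\|\xi\|_*,\qquad\la L\xi,\varphi\ra=\Lambda\la\xi,\varphi\ra .
\end{equation}
\end{lemma}

\begin{proof}
\noindent$\bullet$ (Step A: the auxiliary map): Take $\cX=\bbt$, $p(\theta)=\cos\theta\,\mathbf e_1+\sin\theta\,\mathbf e_2$ and $v=\frac K{4\sigma}p'$. With respect to the normalized measure on $\bbt$, the density of \eqref{aux} solves the Kuramoto equation
\[
\pa_t\varrho+2\gamma\,\pa_\theta\Big(\varrho\int_\bbt\sin(\theta'-\theta)\varrho(\theta')\,d\theta'\Big)=\frac\gamma2\,\pa_\theta^2\varrho .
\]
Its linearization at $\varrho=1$ has the solution $e^{\gamma t/2}\cos\theta$. Choose $\mathsf I(x)=1+\zeta(x)\cos\theta$ and $\mathsf O(\theta)=1+\zeta\cos\theta$. Since $\int\zeta^2d\omega=1/d$, the auxiliary map has the form
\[
\Phi(\mu)=1+d\,\psi(m(\mu))\,\zeta,\qquad m(\Phi(\mu))=\psi(m(\mu)).
\]
Here $\psi$ is smooth, $\psi(0)=0$ and $\psi'(0)=\Lambda_0:=e^{\gamma\ell/2}/(2d)$. Fix $\ell$ so large that $\Lambda_0>1$ and $\Lambda_0$ satisfies \eqref{rate}. By Proposition \ref{P2.1}, there are regular drifts $u_i$ on $[0,\ell]$ such that $F_i:=F^{u_i}\to\Phi$ uniformly on $\cP$.

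\medskip
\noindent$\bullet$ (Step B: a fixed point): Let $\rho\in(0,1)$ be so small that $\psi(\rho)>\rho$ and $\psi(-\rho)<-\rho$. For $\mu\in\cP$ and $|a|\le\rho$, let $S_a\mu$ be the convex combination of $\mu$ with $\delta_{\mathbf e_1}$ or with $\delta_{-\mathbf e_1}$ for which $m(S_a\mu)=a$. It is continuous in $(\mu,a)$, and it equals $\mu$ if $m(\mu)=a$. Let $[\,\cdot\,]_\rho$ denote the projection onto $[-\rho,\rho]$. By Schauder's theorem, the map
\[
(\mu,a)\longmapsto\Big(F_i(S_a\mu),\ \big[2a-m(F_i(S_a\mu))\big]_\rho\Big)
\]
has a fixed point $(\mu,a)\in\cP\times[-\rho,\rho]$. At this point, $m(\mu)=\psi(a)+o(1)$ as $i\to\infty$.

If $a=\rho$, the second component forces $m(\mu)\le\rho$, which is impossible for large $i$. The case $a=-\rho$ is excluded in the same way. Hence $|a|<\rho$, so $m(\mu)=a$ and $F_i(\mu)=\mu$. Also $\|\mu-1\|_1\le C\rho+o(1)$. Letting $\rho\to0$ slowly, we obtain fixed points $f_i$ of $F_i$ with $\|f_i-1\|_1\to0$. They are smooth and positive, because they lie in the range of $F_i$.

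\medskip
\noindent$\bullet$ (Step C: the spectrum): Let $L_i=L^{u_i}_{f_i}$. The constant in \eqref{quadTV} does not depend on the drift. Thus, uniformly in $i$, $\nu\in\cP$ and $s\in(0,1)$,
\[
L_i(\nu-f_i)=\frac{F_i(f_i+s(\nu-f_i))-f_i}s+O(s)\quad\text{in }L^1 .
\]
As $i\to\infty$, the quotient converges, uniformly in $\nu$, to
\[
d\,s^{-1}\psi(s\,m(\nu))\,\zeta=d\Lambda_0\,m(\nu)\zeta+O(s).
\]
Let $\mathfrak M$ be the Banach space of signed measures of zero mass. Each of its elements of norm two is a difference of two probability measures. Letting $s\to0$, we conclude that $L_i$ converges in operator norm on $\mathfrak M$ to $\xi\mapsto d\Lambda_0\la\xi,\zeta\ra\zeta$. This operator is $\Lambda_0$ times a projection of rank one.

Separated parts of the spectrum, and their multiplicities, are stable under perturbations of small norm \cite[Chapter IV, \S3]{Ka}. So, for a fixed large $i$, the operator $L=L_i$ has an algebraically simple real eigenvalue $\Lambda>1$ satisfying \eqref{rate}, and the rest of its spectrum lies in the open unit disc. Hence $\|L^n\|\le C\Lambda^n$ on $\mathfrak M$, and there is a nonzero bounded functional $\mathfrak l$ on $\mathfrak M$ with $\mathfrak l=\Lambda^{-1}\mathfrak l\circ L$. By parabolic smoothing, $L$ is bounded from every negative Sobolev space into $L^1$. Therefore $\mathfrak l$ is represented by a smooth nonconstant function $\varphi$, and \eqref{floq} follows, with $u=u_i$ and $f_*=f_i$.
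\end{proof}

\begin{lemma}\label{L3.3}
Extend the drift of Lemma \ref{L3.2} periodically, take $\kappa\equiv K$, and start the particles independently with density $f_*$. Let $n=n_N\to\infty$ and $\delta_N=\Lambda^n/\sqrt N$. After multiplying $\varphi$ by a constant, there are random variables $X_N$, converging in law to a standard Gaussian, and $\Xi_N\ge0$ with $\bbe\Xi_N\le C$, such that
\[
\big|\delta_N^{-1}\la\mu^N_{n\ell}-f_*,\varphi\ra-X_N\big|\le C\delta_N\Xi_N^2\qquad\text{on }\{\delta_N\Xi_N\le c_1\}.
\]
The normalization and the constants $C,c_1>0$ do not depend on $N$ or $n$.
\end{lemma}

\begin{proof}
Let $f_t$ be the periodic solution starting from $f_*$, and $\xi_t=\mu^N_t-f_t$.

\medskip
\noindent$\bullet$ (Step A: size of the fluctuation): Define
\[
\eta_0=\|\xi_0\|_*,\qquad\eta_{i+1}=\sup_{t\le\ell}\|\mu^N_{i\ell+t}-F^u_t(\mu^N_{i\ell})\|_*,\qquad\Xi_N=\sqrt N\sum_{i\ge0}\Lambda^{-i}\eta_i .
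\]
Independence at time zero and \eqref{lln} give $\bbe\Xi_N\le C$. By \eqref{quad},
\[
\|\xi_{(i+1)\ell}-L\xi_{i\ell}\|_*\le\eta_{i+1}+C\|\xi_{i\ell}\|_*^2 .
\]
Hence, by \eqref{floq}, the numbers $a_i=\sqrt N\Lambda^{-i}\|\xi_{i\ell}\|_*$ satisfy
\[
a_i\le C_1\Xi_N+C_1\sum_{l<i}\frac{\Lambda^l}{\sqrt N}\,a_l^2 .
\]
If $\delta_N\Xi_N\le c_1:=(\Lambda-1)/(4C_1^2)$, induction gives $a_i\le2C_1\Xi_N$ for $i\le n$. On this event, \eqref{lip} yields
\begin{equation}\label{size}
\|\xi_t\|_*\le C\Lambda^{t/\ell}\,\Xi_N/\sqrt N,\qquad t\le n\ell .
\end{equation}

\medskip
\noindent$\bullet$ (Step B: the unstable coordinate): On $[0,\ell]$, solve the adjoint of \eqref{lin} backward in time:
\[
\pa_t\varphi_t+\sigma\Delta\varphi_t+(u+KPJ[f_t])\cdot\nabla\varphi_t+K\omega\cdot\la f_t,\nabla\varphi_t\ra=0,\qquad\varphi_\ell=\Lambda^{-1}\varphi .
\]
By \eqref{floq}, $\varphi_0=\varphi$ up to an additive constant. Constants play no role, since $\xi_t$ has zero mass. We may therefore extend $\varphi_t$ by $\varphi_{t+\ell}=\Lambda^{-1}\varphi_t$. It\^o's formula gives
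\[
\delta_N^{-1}\la\xi_{n\ell},\varphi\ra=X_N+K\sqrt N\int_0^{n\ell}\la\xi_t,\nabla\varphi_t\ra\cdot J[\xi_t]\,dt,
\]
where
\[
X_N=\sqrt N\la\xi_0,\varphi\ra+S_N,\qquad S_N=\sqrt{\frac{2\sigma}N}\sum_i\int_0^{n\ell}\nabla\varphi_t(x_i)\cdot dW_i .
\]
Since $\|\nabla\varphi_t\|_{H^r}\le C\Lambda^{-t/\ell}$, \eqref{size} bounds the remainder by $C\delta_N\Xi_N^2$.

The quadratic variation of $S_N$ is $V_N=2\sigma\int_0^{n\ell}\la\mu^N_t,|\nabla\varphi_t|^2\ra dt$. It is bounded by a deterministic constant. By Lemma \ref{L2.1} and dominated convergence, it tends in probability to $V=2\sigma\int_0^\infty\la f_t,|\nabla\varphi_t|^2\ra dt$. For real $y$, the exponential martingale identity gives
\[
\bbe\exp\big(\mathrm iyX_N+\tfrac12y^2V_N\big)=\bbe\exp\big(\mathrm iy\sqrt N\la\xi_0,\varphi\ra\big).
\]
By the central limit theorem at time zero, $X_N$ converges in law to a centred Gaussian of variance $V+\operatorname{Var}_{f_*}(\varphi)>0$. We normalize $\varphi$ so that this variance is one.
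\end{proof}

\noindent\textit{Proof of Theorem \ref{T1.1}(2):} Let $X$ be a standard Gaussian variable. The space $\cD$ is separable and $h\mapsto h^{\otimes k}$ is Lipschitz, so we may approximate $\pi$ by a measure with finitely many atoms. To these atoms we assign disjoint compact intervals, not containing $0$, whose Gaussian measures are close to their weights. Interpolating linearly, we find a Lipschitz map $\mathsf H:\bbr\to\cD$ with finite-dimensional range such that
\begin{equation}\label{Hmap}
\mathsf H(0)=g,\qquad\Big\|\bbe\,\mathsf H(X)^{\otimes k}-\int h^{\otimes k}\pi(dh)\Big\|_1\le\frac\veps4 .
\end{equation}
For $\delta>0$, put $G_\delta(\mu)=\mathsf H(\delta^{-1}\la\mu-f_*,\varphi\ra)$.

Given $\delta_0>0$, choose $n=n_N$ so that $\delta_N\in[\delta_0,\Lambda\delta_0)$. In Lemma \ref{L3.3}, the event $\{\Xi_N>\delta_0^{-1/4}\}$ has probability at most $C\delta_0^{1/4}$. Outside this event, the error is at most $C\delta_0^{1/2}$ when $\delta_0$ is small. We can therefore fix $\delta_0$ so that, with $\nu^N$ denoting the empirical measure $\mu^N_{n\ell}$ of that lemma,
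\begin{equation}\label{sample}
\big\|\bbe\,G_{\delta_N}(\nu^N)^{\otimes k}-\bbe\,\mathsf H(X)^{\otimes k}\big\|_1\le\frac\veps4\qquad\text{for large }N.
\end{equation}
The family $\{G_\delta:\delta_0\le\delta\le\Lambda\delta_0\}$ is compact for uniform convergence. By Proposition \ref{P2.2}, there is a finite list of regular drifts which contains, for each $N$, a drift $w$ with
\begin{equation}\label{read}
\sup_{\mu\in\cP}\|F^w(\mu)-G_{\delta_N}(\mu)\|_1\le\frac\veps{4k}.
\end{equation}
Let $\ell_w$ be its duration. We have $n\ell=\frac{\ell}{2\log\Lambda}\log N+O(1)$. By \eqref{rate}, the time $T_0:=T-n\ell-\ell_w$ is at least $1$ for all large $N$ and all $T\ge cT_N$.

\medskip
\noindent$\bullet$ (Step A: the control): On $[0,T_0]$ take $\kappa=0$. Let $\chi$ be a smooth nondecreasing function which vanishes for $t\le\frac12$ and equals one for $t\ge1$. Set
\[
f(t)=(1-\chi(t))e^{t\sigma\Delta}f_0+\chi(t)f_*,\qquad u_0=\frac1f\nabla(-\Delta)^{-1}(\pa_tf-\sigma\Delta f).
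\]
The drift $u_0$ is smooth, vanishes for $t\le\frac12$, and is independent of time for $t\ge1$. It generates the solution $f$. Thus at time $T_0$ the particles are independent with density $f_*$.

On $[T_0,T]$ take $\kappa=K$, apply $n$ periods of the drift of Lemma \ref{L3.2}, and then apply $w$. Only finitely many different pieces are used. Hence the control belongs to $\cU_{M,K}$ for some $M$ independent of $N$ and $T$.

\medskip
\noindent$\bullet$ (Step B: the final states): The mean-field solution ends at $F^w(f_*)$. By \eqref{read}, this is within $\veps$ of $G_{\delta_N}(f_*)=g$.

For the particles, by \eqref{Hmap}--\eqref{read}, it remains to show that
\[
R_N:=f^{N;k}(T)-\bbe\,F^w(\nu^N)^{\otimes k},
\]
which does not depend on $T$, tends to zero in $L^1$. Exchangeability gives $\|f^{N;k}(T)-\bbe(\mu^N_T)^{\otimes k}\|_1\le k^2/N$. Together with \eqref{lln}, this shows that $R_N\to0$ weakly as measures.

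Both terms of $R_N$ stay in compact subsets of $L^1$. The second lies in the closed convex hull of the finitely many compact sets $\{F^w(\mu)^{\otimes k}:\mu\in\cP\}$. For the first, remove the bounded drifts of the first $k$ particles during $[T-s,T]$. Girsanov's theorem and Pinsker's inequality give
\[
\big\|f^{N;k}(T)-(e^{s\sigma\Delta})^{\otimes k}f^{N;k}(T-s)\big\|_1\le C\sqrt{ks},
\]
with $C$ independent of $N$. Since $(e^{s\sigma\Delta})^{\otimes k}$ is compact on $L^1$, the first terms form a totally bounded set. Therefore $\|R_N\|_1\to0$. \qed

\subsection{Proof of Theorem \ref{T1.1}(3)}

We start with a uniform bound. For a control in $\cU_{M,K}$, both $f$ and $f^{N;1}$ solve a linear Fokker--Planck equation whose drift is bounded by $CM+K$. For $f^{N;1}$, this drift is the conditional expectation of the drift of $x_1$ given $x_1$. Duhamel's formula and the $L^a$--$L^b$ smoothing of the heat semigroup bound the supremum norm of such a solution by $C\|f_0\|_{L^\infty}$ on $[0,1]$, and at later times by $C$ times its mass. Hence
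\begin{equation}\label{Linf}
\sup_{t\le T}\big(\|f(t)\|_{L^\infty}+\|f^{N;1}(t)\|_{L^\infty}\big)\le C,
\end{equation}
uniformly in $N$, $T$ and the control.

\medskip
\noindent\textit{Proof of Theorem \ref{T1.1}(3a):} The control penalties in $\cJ_N$ and $\cJ$ coincide. By \eqref{Linf} and Theorem \ref{T1.1}(1),
\[
|\cJ_N-\cJ|\le C\int_0^T\|f^{N;1}-f\|_1\,dt+C\|f^{N;1}(T)-f(T)\|_1\le\frac{Ce^{\gamma T/2}}{\sqrt N}=CN^{-(1-c)/2}.
\]
This holds uniformly on $\cU_{M,K}$. \qed

\medskip
\noindent\textit{Proof of Theorem \ref{T1.1}(3b):} We polarize the swarm in one of two opposite directions, chosen at random. The first marginal then has a small order parameter, although the particles feel a definite alignment force. No mean-field solution can reproduce this.

Let $\phi=\zeta^2$, so that $|\nabla\phi|\le1$. Put $g_\pm=1\pm\zeta$ and $Q(\mu)=\la\mu,\nabla\phi\ra\cdot J[\mu]$. Then
\[
J[g_\pm]=\pm\frac{\mathbf e_1}d,\qquad Q(g_\pm)=Q_0:=\frac2d\int_\bbsd\zeta^2(1-\zeta^2)\,d\omega>0 .
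\]

\medskip
\noindent$\bullet$ (Step A: preparation): Choose $\rho,\veps'>0$ so small that the sets $B_\pm=\{\mu\in\cP:\|\mu-g_\pm\|_*\le3\rho\}$ have two properties. First, $\pm m\ge\frac1{2d}$ on $B_\pm$. Second, every random measure $\mu$ which lies in each of $B_+$ and $B_-$ with probability at least $\frac12-2\veps'$ satisfies
\begin{equation}\label{polar}
\bbe Q(\mu)\ge\frac{Q_0}2,\qquad|\bbe J[\mu]|\le\frac{Q_0}8 .
\end{equation}
Apply Proposition \ref{P2.2} to $G(\mu)=1+[2d\,m(\mu)]_1\,\zeta$, where $[\,\cdot\,]_1$ is the projection onto $[-1,1]$. This gives a regular drift $w$ such that
\begin{equation}\label{restore}
\|F^w(\mu)-g_\pm\|_*\le\rho\qquad\text{whenever }\pm m(\mu)\ge\tfrac1{2d}.
\end{equation}

Next, apply Theorem \ref{T1.1}(2) at the time $T'=\frac{1+c}2T_N$, with $k=4$, $\pi=\frac12(\delta_{g_+}+\delta_{g_-})$ and a small accuracy $\veps$. The first four moments of $m(\mu^N_{T'})$ are then within $\veps+O(1/N)$ of those of the uniform law on $\{\pm1/d\}$. In particular, $\bbe(m^2-d^{-2})^2$ and $\bbe m$ are small. For a suitable $\veps$ and all large $N$, it follows that
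\begin{equation}\label{coin}
\bbp\big(\pm m(\mu^N_{T'})\ge\tfrac1{2d}\big)\ge\tfrac12-\veps' .
\end{equation}
Let $M\ge K$ be any number so large that this control and $w$ are admissible.

\medskip
\noindent$\bullet$ (Step B: a constraint on mean-field solutions): Define
\[
\mathsf h(\mu)=\max_\Psi\,\la\mu,\Psi\omega\cdot\nabla\phi\ra,
\]
where $\Psi$ ranges over the skew-symmetric fields with $\|\Psi_{ij}\|_{W^{1,q}}\le M$. These fields form a compact subset of $C^0$, because $q>d-1$. So the maximum is attained, and the functionals being maximized are equicontinuous on $\cP$. Every solution of \eqref{mf} with a control in $\cU_{M,K}$ satisfies
\begin{equation}\label{constraint}
\frac d{dt}\la f,\phi\ra\le\mathcal B(f):=\sigma\la f,\Delta\phi\ra+\mathsf h(f)+K|J[f]| .
\end{equation}
The functional $\mathcal B$ is Lipschitz in $L^1$.

\medskip
\noindent$\bullet$ (Step C: the target): On $[0,T']$ use the control of Step A. On $[T',T]$ take $\kappa=K$ and repeat the following cycle. First apply $w$. Then, during a \emph{test phase} $[t_0,t_0+\tau]$, apply a time-independent field $\Psi$ which attains $\mathsf h(f^{N;1}(t_0))$. This defines, recursively in time, a deterministic control in $\cU_{M,K}$. Let $z_N:=f^{N;1}=\bbe\mu^N$ be the resulting first marginal. It is uniformly bounded by \eqref{Linf}.

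During a test phase, with $\mathcal M$ as in \eqref{mart},
\[
\|\mu^N_t-\mu^N_{t_0}\|_*\le C_M\tau+\|\mathcal M_t-\mathcal M_{t_0}\|_*,\qquad\|z_N(t)-z_N(t_0)\|_*\le C_M\tau .
\]
By equicontinuity, we can fix $\tau>0$, independent of $N$, so that $C_M\tau\le\rho/2$ and, throughout every test phase,
\begin{equation}\label{almost}
\la z_N(t),\Psi\omega\cdot\nabla\phi\ra\ge\mathsf h(z_N(t))-\frac{KQ_0}8 .
\end{equation}

Suppose that a cycle starts from a configuration with $\pm m(\mu^N)\ge\frac1{2d}$. By \eqref{restore}, \eqref{lln} and Doob's inequality, except with probability $C/N$, the empirical measure lies in $B_\pm$ throughout the test phase. The next cycle then starts with the same sign. There are $O(\log N)$ cycles. In view of \eqref{coin}, for large $N$ the inequalities \eqref{polar} hold for $\mu^N_t$ in every test phase. Combining them with \eqref{almost}, we get
\begin{equation}\label{violate}
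\begin{aligned}
\frac d{dt}\la z_N,\phi\ra&=\sigma\la z_N,\Delta\phi\ra+\la z_N,\Psi\omega\cdot\nabla\phi\ra+K\,\bbe Q(\mu^N_t)\\
&\ge\mathcal B(z_N)+\frac{KQ_0}4 .
\end{aligned}
\end{equation}

\medskip
\noindent$\bullet$ (Step D: the gap): Let $f$ be any mean-field solution with an admissible control. By \eqref{constraint} and \eqref{violate}, in every test phase,
\[
\frac d{dt}\la z_N-f,\phi\ra\ge\frac{KQ_0}4-C_M\|z_N-f\|_1 .
\]
Multiply by $(t-t_0)(t_0+\tau-t)$ and integrate by parts. This gives
\[
\int_{t_0}^{t_0+\tau}\|z_N-f\|_1\,dt\ge b_0,
\]
where $b_0>0$ does not depend on $N$, $t_0$ or the control. By the Cauchy--Schwarz inequality, every complete test phase contributes at least $\alpha b_0^2/(2\tau)$ to $\cJ$. The number of these phases is at least a fixed multiple of $T$, because $T-T'=\frac{c-1}{2c}T$. Hence $\inf\cJ\ge2a_*T$ for some $a_*>0$ which does not depend on $N$, $\lambda_1$ or $\lambda_2$.

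On the other hand, the control of Step C tracks $z_N$ exactly at the particle level. Thus $\inf\cJ_N\le C_M(\lambda_1+\lambda_2)T$, and this is at most $a_*T$ if $\lambda_1,\lambda_2\le\lambda_*:=a_*/(2C_M)$. The proof of Theorem \ref{T1.1} is complete. \qed

\end{document}
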